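# Sampling vs Sketching: A Farey Threshold for Unbiased Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flow sampling and the counter sketch have been compared through the Cramér–Rao bound, which applies to unbiased estimators. We ask when the sketch has such an estimator. Assume ideal hashing into $A$ equally likely counters, a known number $N$ of flows, and no bound on flow sizes. We prove that the whole flow size distribution can be estimated without bias if and only if $N\le\varphi(1)+\dots+\varphi(A)\sim 3A^2/\pi^2$, where $\varphi$ is Euler's totient. Beyond this threshold there are traffic sources, with very large flows, whose mean size distributions differ but whose sketches have identical laws. We also find the exact threshold for arbitrary hash probabilities, with or without prior flow sampling. For equally likely counters and unknown $N$ the threshold drops to $A$, and we give the minimum variance unbiased estimator in closed form.**

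## I. Introduction

The flow size distribution of a traffic stream can be measured by *sampling*, which records some flows exactly, or by *sketching*, which records all flows but lets them collide. The basic sketch is the counter array of Kumar et al. [1]. Tune and Veitch [2] compared it with flow sampling (FS) by computing the Cramér–Rao lower bound (CRLB) of each. They later showed that an overloaded array destroys information, and that FS placed in front of the array prevents this [3].

The CRLB limits the variance of unbiased estimators, but does not say that any exist. In [2] the estimator for FS is unbiased at every sample size, while the one for the sketch is justified only asymptotically. The distinction matters when a collector averages many exported sketches, since averaging removes variance and leaves bias.

This paper asks how many flows a sketch can hold before unbiased estimation becomes impossible. We use the traffic model of [2], in which the flows are fixed, their number is known, and only the measurement is random. We make no Poisson approximation. A natural guess is $A$, the largest number of flows that can avoid collision. The answer is the number of nonzero Farey fractions of order $A$.

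The reason is that a sketch conceals flow samplers. If all flows happen to fall in a given set of $m$ counters, then $j$ of these counters hold a flow sample of rate $j/m$. Each distinct rate supplies one interpolation node. Our main result is that no other use of the counters, however nonlinear, can accommodate one more flow.

Earlier work on inverting the sketch gives approximate or asymptotic guarantees. It includes the estimators of [1], [2], [4], the decompounding method of Buchmann and Grübel [5], and the space-optimal algorithm of Chen, Indyk and Woodruff [6]. Duval [7] proved asymptotic impossibility results for compound Poisson observations of growing intensity. Exactly unbiased estimators are known for frequency moments [8], and for flow counts through the martingale estimators of Cohen and Ting (see [9]). The closest existence theorem we know is Goodman's [10]: the number of classes in a population can be estimated without bias from a sample at least as large as the largest class. The link between unbiasedness and polynomial degree goes back to Halmos [11], and also underlies identifiability results for grouped samples [12]. To our knowledge the existence question for the counter sketch has not been posed before.

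Section II sets out the model and constructs unbiased estimators. Section III gives the converse and compares sketch designs. Section IV works through two examples and treats unknown $N$. Section V concludes. The construction behind the converse is in the Appendix.

## II. Bias Analysis

### A. Traffic Model and Estimability

A *population* is a list $\mathbf n=(n_1,\dots,n_N)$ of positive integer flow sizes. Let $M_k$ be the number of flows of size $k$, and let $\theta_k=M_k/N$. Sizes are unbounded unless we say otherwise, and $N$ is known except in Section IV-B. We write $[m]=\{1,\dots,m\}$.

A real function $g$ on the nonnegative integers with $g(0)=0$ defines the *additive statistic* $\sum_i g(n_i)$. Examples are $M_k$, the frequency moments $\sum_i n_i^r$, and the entropy norm $\sum_i n_i\log n_i$. We call $g$ *estimable* if some function $T$ of the traffic summary satisfies

$$\mathbb E_{\mathbf n}T=\sum_{i=1}^N g(n_i)$$

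for every population of $N$ flows. The function $T$ may depend on $N$ and need not be bounded. Each population can produce only finitely many summaries, so the expectation exists.

A *source* is a finitely supported probability distribution on populations of $N$ flows. Suppose successive measurement intervals are drawn independently from one source and hashed afresh. The most a collector can learn is then the law of the summary. If $g$ is estimable, this law determines the mean of the statistic under the source.

### B. Flow Sampling

FS keeps each flow independently with probability $p$. For $p>0$ the sum of $g(n_i)/p$ over the kept flows is unbiased, so every $g$ is estimable for every $N$.

We will need a cruder observation, the total number $Z_p$ of packets in the kept flows. Put

$$f(p)=\mathbb E_{\mathbf n}\,g(Z_p)=\sum_{I\subseteq[N]}p^{|I|}(1-p)^{N-|I|}\,g\Big(\sum_{i\in I}n_i\Big).\tag{1}$$

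This is a polynomial of degree at most $N$, with

$$f(0)=0,\qquad f'(0)=\sum_{i=1}^N g(n_i).\tag{2}$$

### C. Counter Sketch

Each flow is independently assigned to counter $a\in[A]$ with probability $w_a>0$, or discarded with probability $w_0=1-\sum_{a\ge1}w_a\ge0$. The sketch is $\mathbf C=(C_1,\dots,C_A)$, where $C_a$ is the total size of the flows in counter $a$. Counters do not overflow. The array of [2] has $w_a=1/A$, and we call it *uniform*.

For $S\subseteq[A]$ write $w(S)=\sum_{a\in S}w_a$ and $C_S=\sum_{a\in S}C_a$. The *hidden sampling rates* of the sketch are

$$\mathcal R=\Big\{\frac{w(S)}{w_0+w(U)}:\ S\subseteq U\subseteq[A],\ w_0+w(U)>0\Big\}.$$

This set contains $0$. We call $\kappa=|\mathcal R|-1$ the *capacity*. Taking $U=[A]$ and a chain of sets $S$ shows that $\kappa\ge A$.

*Theorem 1:*

(a) If $N\le\kappa$, every additive statistic is estimable.

(b) For every $N$, the counts $M_k$ with $k<\kappa$ and the frequency moments of integer orders $1,\dots,\kappa$ are estimable.

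*Proof:* For each nonzero $p\in\mathcal R$ choose a pair $S\subseteq U$ giving that rate, and set

$$Y_p=\frac{g(C_S)\,\mathbf 1\{C_a=0\text{ for all }a\notin U\}}{(w_0+w(U))^N}.$$

Since sizes are positive, the event in the numerator says that every flow is discarded or lands in $U$. Its probability is the denominator. Conditional on it, the flows land in $S$ independently with probability $p$. Hence $\mathbb E Y_p=f(p)$.

If $\deg f\le\kappa$, then $f$ equals its Lagrange interpolant on $\mathcal R$. Differentiating at $0$ and using (2) shows that

$$T=\sum_{p\in\mathcal R\setminus\{0\}}\frac{Y_p}{p}\prod_{p'\in\mathcal R\setminus\{0,p\}}\frac{p'}{p'-p}\tag{3}$$

is unbiased. This proves (a). It also covers the moments in (b), because $\mathbb E Z_p^r$ has degree at most $r$ in $p$.

For $M_k$, only sets with $1\le|I|\le k$ contribute to (1). Therefore $f(p)/(1-p)^N$ is a polynomial of degree at most $k$ in $p/(1-p)$, with constant term $0$ and linear coefficient $M_k$. At least $\kappa-1\ge k$ rates lie in $(0,1)$, so interpolation again applies. ∎

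## III. Comparison

### A. The Limit of the Sketch

Estimator (3) uses very little of the sketch. Nevertheless its range of validity cannot be extended. Put

$$K=(\kappa+3)^{2A}.$$

*Theorem 2:* Let $N>\kappa$.

(a) If $g$ is estimable, then on $\{K,K+1,\dots\}$ it agrees with a polynomial of degree less than $K$. In particular, the entropy norm is not estimable.

(b) For each $k\ge K$ there are two sources of $N$ flows, with all sizes at most $3k$, that give the same law of $\mathbf C$ but different means of $\theta_k$. So $\theta_k$ has no unbiased estimator, even if sizes are known to be at most $3k$.

Beyond capacity, then, only a finite-dimensional space of additive statistics remains estimable. It contains the small flow counts and low moments of Theorem 1(b).

The proof turns linear relations between sketch laws into polynomials. Call a measure *admissible* if it has the form

$$\nu=w_0\delta_1+\sum_{a\in U}w_a\delta_{s_a},\qquad U\subseteq[A],\quad s_a\in\mathbb R\setminus\{0\}.$$

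For a real polynomial $P(z_1,\dots,z_N)$ define

$$\langle P,\nu\rangle=\int P\,d\nu^{\otimes N},\qquad P^\flat(x)=\sum_{i=1}^N P(1,\dots,1,x,1,\dots,1),$$

where $x$ occupies position $i$ in the $i$th term.

*Lemma 1:* Let $N=\kappa+1$, and let $c(x)$ be a nonzero polynomial divisible by $x^K(x-1)^K$. There is a polynomial $P$, divisible by $z_1\cdots z_N$ and of total degree at most $\deg c+K$, such that $P^\flat=c$ and $\langle P,\nu\rangle=0$ for every admissible $\nu$.

The lemma is proved in the Appendix.

*Proof of Theorem 2:* Fix $k\ge K$ and apply Lemma 1 to $c=x^k(x-1)^K$. Taking $\nu=\delta_1$ gives $P(1,\dots,1)=0$. If $N>\kappa+1$, multiply $P$ by $z_{\kappa+2}\cdots z_N$. This preserves the vanishing of $\langle P,\nu\rangle$, and it preserves $P^\flat$ because $P(1,\dots,1)=0$.

Write $P=\sum_{\mathbf n}\beta_{\mathbf n}z_1^{n_1}\cdots z_N^{n_N}$. Every exponent that occurs lies between $1$ and $k+2K\le3k$, so each $\mathbf n$ is a population. Independence of the assignments gives

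$$\mathbb E_{\mathbf n}\prod_{a=1}^A s_a^{C_a}=\prod_{i=1}^N\Big(w_0+\sum_{a=1}^A w_as_a^{n_i}\Big).$$

Multiplying by $\beta_{\mathbf n}$ and summing gives $\langle P,\nu\rangle=0$, for all nonzero $s_1,\dots,s_A$. Comparing coefficients,

$$\sum_{\mathbf n}\beta_{\mathbf n}\Pr\nolimits_{\mathbf n}(\mathbf C=\mathbf v)=0\quad\text{for every }\mathbf v.\tag{4}$$

The identity $P^\flat=c$ reads $\sum_{\mathbf n}\beta_{\mathbf n}\sum_i x^{n_i}=x^k(x-1)^K$. Replacing each power $x^j$ by $g(j)$ yields

$$\sum_{\mathbf n}\beta_{\mathbf n}\sum_i g(n_i)=\Delta^Kg(k),\tag{5}$$

where $\Delta$ is the forward difference operator.

If $g$ is estimable, (4) makes the left side of (5) zero. Thus $\Delta^Kg(k)=0$ for all $k\ge K$, which is (a).

For (b), note that $\sum\beta_{\mathbf n}=P(1,\dots,1)=0$. The positive and negative parts of $\beta$ therefore have equal mass, and normalize to two sources. By (4) they give the same sketch law. For the statistic $M_k$, the right side of (5) is $(-1)^K\ne0$, so their means of $\theta_k$ differ. ∎

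### B. Comparison of Designs

By Theorems 1 and 2, all of $\theta_1,\theta_2,\dots$ are estimable exactly when $N\le\kappa$. It remains to count rates. Let $\Phi(A)=\sum_{m=1}^A\varphi(m)$, which is $3A^2/\pi^2+O(A\log A)$ [13, Theorem 330].

*Theorem 3:*

(a) The uniform array has $\kappa=\Phi(A)$.

(b) A uniform array preceded by FS of rate $p\in(0,1)$ has $\kappa\le A(A+1)/2$, with equality when $p$ is irrational.

(c) With $w_0=0$, almost every choice of hash probabilities gives $\kappa=3^A-2^{A+1}+2$, and no choice gives more.

*Proof:* In (a) the nonzero rates are the fractions $j/m$ with $1\le j\le m\le A$. Exactly $\varphi(m)$ of them have reduced denominator $m$.

In (b) they are $j/(m+\gamma)$ for the same pairs $(j,m)$, where $\gamma=A(1-p)/p$. They are distinct when $\gamma$ is irrational.

In (c) the rates in $(0,1)$ correspond to the odds $w(S)/w(S')$, with $S$ and $S'$ disjoint and nonempty. There are $3^A-2^{A+1}+1$ such ordered pairs. They give distinct rational functions of $w$, homogeneous of degree zero, and hence distinct values for almost every $w$. The rate $1$ adds one more. ∎

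| Counters $A$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Uniform array | 2 | 4 | 6 | 10 | 32 |
| FS (irrational rate), then uniform array | 3 | 6 | 10 | 15 | 55 |
| Generic hash probabilities | 3 | 13 | 51 | 181 | 57,003 |

TABLE I. The largest $N$ at which the whole flow size distribution is estimable.

In case (b), $N$ counts flows *before* sampling. Lowering the sampling rate controls the load on the array, as in [3], but cannot raise the capacity above $A(A+1)/2$.

The obstruction also applies to other linear sketches. Suppose each flow independently draws an increment vector from a fixed distribution on a finite set, and adds it once per packet. The result is a function of an array with one counter for each possible increment, so Theorem 2 applies. For example, a Count-Min sketch with $d$ rows of width $m$ is a function of a uniform array of $m^d$ counters. It cannot estimate the whole distribution without bias once $N>\Phi(m^d)$.

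FS has no such limit, and what the sketch lacks is collision detection. Suppose a uniform array with $A\ge2$ also reported which counters hold exactly one flow. The number of those counters with value $k$, divided by $(1-1/A)^{N-1}$, would be unbiased for $M_k$ for every $k$ and $N$.

## IV. Estimator Evaluation

### A. Two Small Arrays

Three uniform counters have $\mathcal R=\{0,\frac13,\frac12,\frac23,1\}$. With four flows a collision is certain, yet (3) gives

$$T=27g(C_1)-162\,g(C_1)\mathbf 1\{C_3=0\}+\tfrac{27}{2}g(C_1+C_2)-g(C_1+C_2+C_3),$$

which is unbiased for every $g$ and all four sizes.

Two uniform counters have $\kappa=2$, so estimation should fail at three flows. Table II shows that it does.

| Population | $\{7,0\}$ | $\{6,1\}$ | $\{5,2\}$ | $\{4,3\}$ |
|---|---|---|---|---|
| $(4,2,1)$ | 1/4 | 1/4 | 1/4 | 1/4 |
| $(5,1,1)$ | 1/4 | 1/2 | 1/4 | 0 |
| $(3,3,1)$ | 1/4 | 1/4 | 0 | 1/2 |
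| $(3,2,2)$ | 1/4 | 0 | 1/2 | 1/4 |

TABLE II. The law of the unordered pair of counter values.

The first row is the average of the other three. A source that always sends $(4,2,1)$ therefore cannot be distinguished from one that picks uniformly among the other populations. Their means of $\theta_4$ are $1/3$ and $0$. They agree on $\theta_1$ and the first two moments, as Theorem 1(b) requires. The example also shows that $K$ can be far larger than necessary.

### B. Estimation Without the Flow Count

The analysis in [2] assumes that $N$ is measured separately. We now remove this assumption for the uniform array.

Let $G_j$ be the number of counters with value $j$, and let $[s^k]$ extract the coefficient of $s^k$. For $k\ge1$ define

$$\hat M_k=-A\,[s^k]\int_0^1\Big(\prod_{a=1}^A(1-us^{C_a})-(1-u)^A\Big)\frac{du}{u}.\tag{6}$$

Expanding the product and evaluating the beta integrals gives

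$$\hat M_k=A\sum_{r=1}^k\frac{(-1)^{r-1}}{r}\,\frac{t_{r,k}}{(G_0+1)\cdots(G_0+r)},\tag{7}$$

where $t_{r,k}$ counts ordered $r$-tuples of distinct nonempty counters with total $k$. In particular $\hat M_1=AG_1/(G_0+1)$. For comparison, the decompounding estimator of [5], defined when $G_0>0$, is

$$\tilde M_k=A\,[s^k]\log\Big(1+\sum_{j\ge1}\frac{G_j}{G_0}s^j\Big).$$

*Theorem 4:* Consider the uniform array, and fix $k\ge1$.

(a) $\hat M_k$ is unbiased for $M_k$ on all populations of at most $A$ flows. It is the only symmetric function of the counters with this property, and has minimum variance among all estimators with this property.

(b) No single estimator is unbiased for $M_k$ on all populations of at most $A+1$ flows.

(c) Fix $\alpha>0$. As $A\to\infty$, uniformly over populations with $N\le\alpha A$, the bias of $\hat M_k$ is exponentially small in $A$. Moreover $\hat M_k-\tilde M_k=O(1)$ outside an event of exponentially small probability.

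*Proof:* Insert the flows one at a time, and let $\Pi(u)=\prod_a(1-us^{C_a})$. Adding a flow of size $j$ to a uniformly chosen counter changes $\Pi$ on average by $-(1-s^j)u\Pi'(u)/A$. By (6), the conditional mean change in $\hat M_k$ is

$$[s^k]\,(1-s^j)\big(\Pi(1)-1\big)=\mathbf 1\{j=k\}+[s^k]\,(1-s^j)\prod_a(1-s^{C_a}).\tag{8}$$

The last term vanishes whenever some counter is empty. This is so before each of the first $A$ insertions, and $\hat M_k=0$ on the empty array. Unbiasedness follows.

For uniqueness, let a symmetric $T$ have mean zero on all populations of at most $A$ flows. Given an array $\mathbf v$, use its nonzero entries as a population. The outcome is a permutation of $\mathbf v$ with positive probability, and otherwise has fewer nonempty counters. Induction on the number of nonempty counters gives $T(\mathbf v)=0$.

The counters are exchangeable, so averaging an estimator over their permutations preserves its mean and does not increase its variance. This completes (a).

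An estimator as in (b) would average to $\hat M_k$. Take $A+1$ flows of size $k$. The first $A$ fill the array with probability $A!/A^A$, so (8) gives a bias of $-(A+1)A!/A^A\ne0$. This proves (b).

For (c), let $\delta=4^{-\alpha}/2$ and $A\ge2$. Then $\mathbb EG_0=A(1-1/A)^N\ge2\delta A$. Reassigning one flow changes $G_0$ by at most $1$, so the bounded differences inequality [14] gives

$$\Pr(G_0<\delta A)\le e^{-2\delta^2A/\alpha}.$$

The last term of (8) has absolute value at most $(A+1)^k$. Hence the bias is at most $N(A+1)^k\Pr(G_0=0)$ in absolute value.

Finally, $\tilde M_k$ is obtained from (7) by allowing repeated counters in the tuples and replacing the denominator by $G_0^r$. The number of tuples is at most $A^r$, and changes by $O(A^{r-1})$. When $G_0\ge\delta A$, the total change is $O(1)$. ∎

Knowing $N$ thus raises the threshold from $A$ to $\Phi(A)$.

The one-step argument (8) is that of martingale estimation [9]. Here the estimate depends only on the final array, so it survives merging. Summing (6) over $k$ gives the familiar occupancy estimator $A\sum_{j=G_0+1}^A1/j$. By uniqueness, $\sum_k k^2\hat M_k$ is the second moment estimator of [8].

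## V. Conclusions

Flow sampling estimates the flow size distribution without bias for any number of flows. A counter sketch with known $N$ and unbounded flow sizes can do so exactly when $N$ is at most the number of nonzero sampling rates hidden in it. For the uniform array these rates are the Farey fractions. Beyond the threshold, even infinitely many exported sketches may fail to determine the mean distribution.

These are results about existence and identifiability. We have not bounded the variance of (3), which may be very large, and the bias forced by Theorem 2 may be very small. We have located the smallest flow size that cannot be estimated beyond capacity only between $\kappa$ and $(\kappa+3)^{2A}$. For a fixed flow size at a fixed load, (7) is the practical estimator.

## Appendix

We prove Lemma 1 by building $P$ in stages, according to the number of distinct values among its arguments. The first stage uses a binary form whose roots are the rates in $\mathcal R$. The later stages use a form of Hermite interpolation to show that additional values create no obstruction. Throughout, $N=\kappa+1$.

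### A. Patterns and Flats

Adjoin to $z\in\mathbb R^N$ two constant coordinates $z_{-1}=0$ and $z_0=1$. A *pattern* $\pi$ is a partition of $\{-1,0,1,\dots,N\}$ that separates $-1$ from $0$. Its *flat* $L_\pi$ consists of the points whose coordinates agree within each block. The dimension $d(\pi)$ of this flat is the number of blocks minus two. We call $\pi$ *null* if the block of $-1$ contains another index, so that some variable is zero on $L_\pi$.

Let $\rho_\pi:\mathbb R^N\to L_\pi$ replace each coordinate by the coordinate of least index in its block. This affine map fixes $L_\pi$ pointwise, and

$$\rho_\sigma\circ\rho_\pi=\rho_\sigma\quad\text{if }L_\sigma\subseteq L_\pi.\tag{9}$$

Indeed, the least index of a block of $\sigma$ is also least in its block of $\pi$.

If $d(\pi)=r$, the values $x_1,\dots,x_r$ of the nonconstant blocks are coordinates on $L_\pi$. The *walls* of $\pi$ are the flats of dimension $r-1$ inside $L_\pi$. They are the zero sets of the linear factors of

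$$D(x)=\prod_i x_i(x_i-1)\prod_{i<j}(x_i-x_j).$$

We write $F\equiv_m F'$ on $L$ if all partial derivatives of $F-F'$ of order less than $m$ vanish at every point of $L$. This relation pulls back under affine maps. On a hyperplane $\{\ell=0\}$ it means that $\ell^m$ divides $F-F'$.

Every flat is cut out by forms $z_i-z_j$ with $i\ge1$ and $-1\le j<i$. The number of these forms is $h=\binom{N+2}{2}-1$, and $h+2\le(\kappa+3)^2$.

### B. Correcting on One Flat

*Lemma 2:* Let $d(\pi)=r\ge1$, $m'\ge1$ and $m\ge(h+2)m'$. Suppose the polynomial $F$ satisfies $F\equiv_m0$ on every wall of $\pi$. Then there is a polynomial $Q$ such that:

- $Q\equiv_{m'}F$ on $L_\pi$;
- $Q\equiv_{m'}0$ on every other flat of dimension at most $r$;
- $\deg Q\le\deg F+(h+1)m'$.

*Proof:* Use affine coordinates $(x,y)$, where $x$ lists the coordinates of least index in the nonconstant blocks, and $y$ lists the differences that define $L_\pi=\{y=0\}$.

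Let $H$ be the product of the forms $z_i-z_j$ that do not vanish identically on $L_\pi$. At $y=0$, each is a nonzero constant or, up to sign, a linear factor of $D$. Any other flat of dimension at most $r$ fails to contain $L_\pi$, so $H$ vanishes on it.

Expand $F/H^{m'}$ as a power series in $y$ with coefficients rational in $x$. Let $E$ be the sum of the terms of degree less than $m'$ in $y$. We claim that $E$ is a polynomial.

In the relevant degrees, each coefficient of $F$ vanishes to order at least $m-m'$ on every wall, and is therefore divisible by $D^{(h+1)m'}$. Each relevant coefficient of $H^{-m'}$ is a linear combination of reciprocals of products of at most $hm'+m'$ linear factors of $D$, repetitions allowed. So the coefficients of $E$ are polynomials in $x$, of degree at most $\deg F$.

Take $Q=H^{m'}E$. Then $Q-F$ has no terms of degree less than $m'$ in $y$, which is the first property. The factor $H^{m'}$ gives the second, and the degree bound follows from $\deg H\le h$. ∎

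### C. Proof of Lemma 1

Call an atom of an admissible measure *free* if it is not at $1$. Deleting a free atom preserves admissibility. So does moving it to any nonzero position, including onto another atom or onto $1$.

Put $K_r=(\kappa+3)^{2(A-r)}$, so that $K_0=K$, $K_A=1$ and $K_{r-1}\ge(h+2)K_r$. We construct $P_0,\dots,P_A$ satisfying:

(i) $P_r\equiv_{K_r}P_r\circ\rho_\pi$ on $L_\pi$ whenever $d(\pi)\le r$;

(ii) $P_r=0$ on $L_\pi$ whenever $\pi$ is null and $d(\pi)\le r$;

(iii) $\langle P_r,\nu\rangle=0$ for every admissible $\nu$ with at most $r$ free atoms;

(iv) $P_r^\flat=c$ if $r\ge1$.

Start with $P_0=0$. For $1\le r\le A$, write $P=P_{r-1}$ and $m=K_{r-1}$. We first choose, on each flat of dimension $r$, a polynomial $q_\pi$ divisible by $D^m$. The values of $P_r$ on that flat will be $P-q_\pi$.

**Step 1: Null flats.** If $\pi$ is null, take $q_\pi=P|_{L_\pi}$. Its walls are null, so (i) and (ii) give $P\equiv_m0$ on each of them. Thus $D^m$ divides $q_\pi$.

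**Step 2: The error on the other flats.** For a map $\chi:[N]\to\{0,1,\dots,r\}$, put $x_\chi=(x_{\chi(1)},\dots,x_{\chi(N)})$, where $x_0=1$. Call $\chi$ *full* if it uses all the labels $1,\dots,r$. The maps $x\mapsto x_\chi$ with $\chi$ full parametrize the non-null flats of dimension $r$, uniquely up to permuting these labels.

Let $\mathbf b=(b_0,\dots,b_r)$ be the masses of an admissible measure $\nu=b_0\delta_1+\sum_{i=1}^r b_i\delta_{x_i}$ with exactly $r$ free atoms. Define vectors indexed by the full maps,

$$\mathbf v_{\mathbf b}=\Big(\prod_{j=1}^N b_{\chi(j)}\Big)_\chi,\qquad \mathbf P(x)=\big(P(x_\chi)\big)_\chi .$$

Let $V$ be the span of all the vectors $\mathbf v_{\mathbf b}$.

By inclusion–exclusion, $\mathbf v_{\mathbf b}\cdot\mathbf P(x)$ is the alternating sum of $\langle P,\nu'\rangle$ over the measures $\nu'$ obtained by deleting subsets of the free atoms. By (iii), only $\nu'=\nu$ contributes. Hence, as polynomials in $x$,

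$$\mathbf v_{\mathbf b}\cdot\mathbf P(x)=\langle P,\nu\rangle=\sum_{\text{all }\chi}P(x_\chi)\prod_j b_{\chi(j)}.\tag{10}$$

We claim that $D^m$ divides (10). Fix a linear factor $\ell$ of $D$. For each $\chi$, let $\sigma$ be the pattern of equalities in $x_\chi$ when $x$ is a generic point of $\{\ell=0\}$. Then $d(\sigma)\le r-1$, so (i) gives

$$P(x_\chi)\equiv P(\rho_\sigma x_\chi)\pmod{\ell^m}.$$

There are three cases.

- *$\ell=x_i$.* If $\chi$ uses the label $i$, then $\sigma$ is null, and the term is congruent to zero by (ii). The other terms sum to $\langle P,\nu'\rangle$, where $\nu'$ omits the atom at $x_i$. This is zero by (iii).

- *$\ell=x_i-1$.* The map $\rho_\sigma$ replaces $x_i$ by $1$. The sum is congruent to $\langle P,\nu'\rangle$, where that atom has been moved to $1$. This is also zero.

- *$\ell=x_i-x_j$.* The map $\rho_\sigma$ replaces all occurrences of $x_i$ and $x_j$ by whichever occurs first. On a fixed nonempty set $J$ of positions, the assignments of labels $i,j$ that start with $i$ have total weight $b_i(b_i+b_j)^{|J|-1}$, and likewise for $j$. The sum is therefore congruent to
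$$\frac{b_i\langle P,\nu^{j\to i}\rangle+b_j\langle P,\nu^{i\to j}\rangle}{b_i+b_j},$$
where $\nu^{j\to i}$ has the atom at $x_j$ moved to $x_i$. Terms using neither label occur in both brackets, with total weight one. Both brackets vanish by (iii).

The linear factors of $D$ are pairwise coprime, so the claim follows.

**Step 3: Removing the error.** We choose $\mathbf q(x)$, with entries divisible by $D^m$, such that

$$\mathbf P(x)-\mathbf q(x)\perp V\quad\text{for all }x.\tag{11}$$

For $r\ge2$, let $\mathbf q(x)$ be the orthogonal projection of $\mathbf P(x)$ onto $V$. Its entries are constant linear combinations of the polynomials (10), so they are divisible by $D^m$. Permuting the labels $1,\dots,r$ acts orthogonally and preserves $V$. Hence $\mathbf q$ defines a polynomial $q_\pi$ on each non-null flat, independently of the parametrization.

For $r=1$ we have $P=0$. Here we use $N=|\mathcal R|$. Write

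$$\prod_{p\in\mathcal R}\big(b_1-p(b_0+b_1)\big)=\sum_{j=1}^N\lambda_jb_1^jb_0^{N-j}.\tag{12}$$

The term $j=0$ is absent because $0\in\mathcal R$, and $\lambda_1=\prod_{p\in\mathcal R\setminus\{0\}}(-p)\ne0$. For a full map $\chi$ that uses the label $1$ exactly $j$ times, set

$$q_\chi(x)=-\frac{\lambda_j}{\lambda_1\binom Nj}\,c(x).$$

This is divisible by $D^m=x^K(x-1)^K$. An admissible measure with one free atom has $b_1/(b_0+b_1)\in\mathcal R$, so (12) vanishes at its masses. This gives (11). The $N$ entries of $-\mathbf q$ with $j=1$ sum to $c$.

**Step 4: Extension to a polynomial.** For each $\pi$ of dimension $r$, set

$$T_\pi=(P|_{L_\pi}-q_\pi)\circ\rho_\pi.$$

On a wall $L_\sigma$, property (i) gives $P\equiv_mP\circ\rho_\sigma$. Composing with $\rho_\pi$ and using (9) gives $P\circ\rho_\pi\equiv_mP\circ\rho_\sigma$ there. Also $q_\pi\circ\rho_\pi\equiv_m0$ on $L_\sigma$. Thus $T_\pi-P\equiv_m0$ on every wall of $\pi$.

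Apply Lemma 2 to $T_\pi-P$ with $m'=K_r$, obtaining $Q_\pi$, and put

$$P_r=P+\sum_{d(\pi)=r}Q_\pi.$$

Then $P_r\equiv_{K_r}T_\pi$ on each flat $L_\pi$ of dimension $r$, and $P_r\equiv_{K_r}P$ on each flat of smaller dimension.

Property (i) follows because $T_\pi\circ\rho_\pi=T_\pi$, and (ii) follows from Step 1. Property (iii) is inherited for measures with fewer than $r$ free atoms. For exactly $r$ free atoms, (10) and (11) give

$$\langle P_r,\nu\rangle=\langle P,\nu\rangle-\mathbf v_{\mathbf b}\cdot\mathbf q=\mathbf v_{\mathbf b}\cdot(\mathbf P-\mathbf q)=0.$$

Property (iv) holds at $r=1$ by Step 3. It persists because later stages do not change values on flats of dimension one. This completes the induction.

**Step 5: Degree and divisibility.** Since $\deg(T_\pi-P)\le\max(\deg P,\deg c)$ and $(h+1)K_r\le K_{r-1}-K_r$, we have $\deg P_A\le\deg c+K$.

Finally, keep only those monomials of $P_A$ that involve every variable. The result is

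$$P^\circ(z)=\sum_{I\subseteq[N]}(-1)^{|I|}P_A(z^{I\to0}),$$

where $z^{I\to0}$ has the coordinates in $I$ set to zero. If $z$ has at most $A$ distinct values outside $\{0,1\}$, then (ii) makes every term with $I\ne\emptyset$ vanish, so $P^\circ(z)=P_A(z)$. Properties (iii) and (iv) involve only such points. Every admissible measure has at most $A$ free atoms, so $P^\circ$ satisfies Lemma 1. ∎
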